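\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\RR}{\mathbb R}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cX}{\mathcal X}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Monotone operators with a Baire-generic Jacobian in $\RR^3$\\ are locally subdifferentials}
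\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity and cyclic monotonicity are compared for operators with a prescribed Jacobian determinant. For a dense $G_\delta$ set of positive continuous functions $f$ on the closure of a bounded open subset of $\RR^3$, every maximal monotone operator whose Jacobian on a ball is $f$, in the sense of Alexandrov, is a subdifferential on that ball. This fails for every positive continuous $f$ in $\RR^2$, and for every positive H\"older continuous $f$ in $\RR^3$. In each dimension $d\ge3$ it holds for a dense $G_\delta$ set of nonnegative integrable $f$. Consequently, for a fixed continuous target density and a generic source density on a bounded convex domain (continuous if $d=3$, integrable if $d\ge3$), the Brenier map is the only monotone transport.
\end{abstract}

\section{Introduction}

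An operator $A:\RR^d\to2^{\RR^d}$ is \emph{monotone} when
\begin{equation}
\ip{x_1-x_2}{x_1^*-x_2^*}\ge0
\end{equation}
for any two points $(x_1,x_1^*)$, $(x_2,x_2^*)$ of its graph. It is \emph{maximal monotone} when, in addition, no larger graph is monotone. The basic examples are subdifferentials of convex functions, which satisfy many more inequalities.

\begin{definition}[cyclic monotonicity]
$A$ is \emph{$n$-cyclic monotone} if $\sum_{i=1}^n\ip{x_i-x_{i+1}}{x_i^*}\ge0$ whenever $x_i^*\in Ax_i$ and $x_{n+1}=x_1$. It is \emph{cyclically monotone} if this holds for all $n$.
\end{definition}

By Rockafellar's theorem \cite{Rock}, the cyclically monotone operators are exactly those contained in a subdifferential. Between them and the monotone operators lie the $3$-cyclic monotone, paramonotone and $3^*$-monotone operators, each class keeping some useful property of subdifferentials. Edwards \cite{Edwards} determined how these classes, together with strict and maximal monotonicity, are related for linear operators, and found that the answer changes from $\RR^2$ to $\RR^3$. Among his separating examples are the planar rotations $R_\theta$, $0\le\theta\le\pi/2$. On $\RR^3$, the product
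\[
M_\theta:=R_\theta\times\Id
\]
is always monotone. It is paramonotone and $3^*$-monotone only for $\theta<\pi/2$, $3$-cyclic monotone only for $\theta\le\pi/3$, and a subdifferential only for $\theta=0$.

Every $M_\theta$ preserves volume. This suggests that the Jacobian determinant of a monotone operator says nothing about its class. A count of equations suggests the same, since prescribing the Jacobian puts one condition on $d$ unknown functions. We show that for typical Jacobians this expectation is wrong as soon as $d\ge3$.

Throughout, $U\subset\RR^d$ is a bounded open set, $V\subset\RR^d$ is an open set, both are nonempty, and $g:V\to(0,\infty)$ is a fixed continuous function. The main case is $V=\RR^d$, $g=1$.

\begin{definition}[Jacobian equation]
Let $0\le f\in L^1(U)$. A maximal monotone operator $A$ \emph{solves the Jacobian equation} on an open set $B\subset U$ if $B\subset\dom A$, $A(B)\subset V$, and for some constant $c>0$
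\begin{equation}\label{e:J}
\int_{A(E)}g=c\int_Ef\qquad\text{for all Borel sets }E\subset B.
\end{equation}
\end{definition}

This is Alexandrov's weak form of $g(A)\det DA=cf$. For subdifferentials it is the Monge--Amp\`ere equation, which has solutions by the theorems of Brenier and McCann \cite{Brenier,McCann}.

\begin{definition}[rigid]
The function $f$ is \emph{rigid} if every maximal monotone operator that solves \eqref{e:J} on an open ball $B\subset U$ agrees on $B$ with the subdifferential of a convex function.
\end{definition}

No boundary condition and no regularity of the operator is assumed. For a rigid $f$ the classes above collapse: on $B$, every monotone solution is paramonotone, $3^*$-monotone, and $n$-cyclic monotone for all $n$.

\begin{theorem}\label{t:C}
Let $d=3$. The rigid functions form a dense $G_\delta$ subset of the space of positive continuous functions on $\overline U$ with the supremum norm.
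\end{theorem}

Neither the dimension nor the regularity is an artifact. With $g=1$, no positive continuous function is rigid in $\RR^2$, and no positive H\"older continuous function is rigid in any dimension $d\ge2$ (Examples~\ref{x:plane} and~\ref{x:holder}). For $d\ge4$ we do not settle the continuous case, but a shorter argument treats integrable functions.

\begin{theorem}\label{t:L}
Let $d\ge3$. The rigid functions that are positive almost everywhere form a dense $G_\delta$ subset of $L^1_+(U):=\{f\in L^1(U):f\ge0\}$.
\end{theorem}

In optimal transport with quadratic cost, a plan has monotone support when it cannot be improved by exchanging the destinations of two points. Optimality is normally certified by testing cycles of every length. For rigid densities, pairs suffice.

\begin{corollary}\label{c:OT}
Suppose that $U$ is convex, $\int_Vg=1$, and $f$ is rigid and positive almost everywhere. Let $\alpha=f\,dx/\int_Uf$ on $U$ and $\beta=g\,dx$ on $V$.
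\begin{enumerate}
\item The plan induced by the Brenier map is the only coupling of $\alpha$ and $\beta$ with monotone support.
\item For each $n$, take two $n$-point clouds and a matching between them whose total squared distance is not lowered by any exchange of two partners. If the empirical measures of the clouds converge weakly to $\alpha$ and $\beta$, then the empirical measures of the matched pairs converge weakly to the Brenier plan.
\end{enumerate}
\end{corollary}

Part (ii) says that, for these marginals, the swapping method of \cite{Puccetti} has no spurious limits.

The closest earlier result with the same conclusion is the theorem of Saks and Yu \cite{SaksYu}: a monotone map with finite range on a convex domain is cyclically monotone. See \cite{ABHM,KL} for other domains. It underlies one step in the proof of Theorem~\ref{t:L}. The operators in Theorem~\ref{t:C} are far from finitely valued, since their Jacobian can be continuous and uniformly close to $1$. Uniqueness when both the Jacobian and the curl are prescribed is studied in \cite{ZCCL,JacCurl}; here the curl is not prescribed.

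The closest earlier work in method is that of Burago and Kleiner \cite{BK} and McMullen \cite{McMullen}, who found functions close to $1$ that are not Jacobians of bi-Lipschitz maps. Such functions are generic \cite{DKK}. From \cite{BK,McMullen} we take the idea of inserting a thin oscillating pattern where a bounded quantity is nearly maximal. Their quantity is the Lipschitz constant, and ours is the rotation angle of the derivative. A bound on the angle gives no Lipschitz bound, and an operator can hide a fixed pattern by a large shear. Overcoming this is the main part of the proof.

Section~\ref{s:prelim} collects facts on maximal monotone operators, and Section~\ref{s:linear} contains the linear algebra. Section~\ref{s:product} shows that an arbitrarily thin pattern raises a positive angle by a definite amount. In Section~\ref{s:classes} we treat $\RR^2$, $\RR^3$ and $\RR^d$ in turn and prove the results above.

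We write $B(z,r)$ for an open ball, $J:=R_{\pi/2}$, and $\sym M:=\frac12(M+M^\top)$. The \emph{curl} of $A$ is the skew part of its distributional derivative $DA$. We fix a smooth radial probability density $\Phi$ supported in $B(0,1)$ and put $\Phi_r:=r^{-d}\Phi(\cdot/r)$. A singleton $Ax$ is identified with its element.

\section{Preliminaries}\label{s:prelim}

The first two facts are standard; see \cite[Chapter~12]{RW} and \cite{AA}. The differentiability statement is Mignot's theorem.

\begin{fact}\label{f:basic}
Let $A$ be maximal monotone on $\RR^d$.
\begin{enumerate}
\item $\overline{\dom A}$ is convex and has the same interior as $\dom A$. On this interior $A$ is locally bounded and upper semicontinuous. The values of $A$ are convex, and they are empty or unbounded at boundary points. If $\ran A$ is bounded, then $\dom A=\RR^d$.
\item At almost every $x\in\dom A$, the set $Ax$ is a singleton and there is a matrix $\nabla A(x)$ with $\sup_{x^*\in A(x+h)}|x^*-Ax-\nabla A(x)h|=o(|h|)$.
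\item Two maximal monotone operators whose values meet at almost every point of an open set agree on that set.
\item If $B\subset\dom A$ is open and $A(B)$ lies in the interior of a closed ball $Y$, then some maximal monotone operator with range in $Y$ agrees with $A$ on $B$.
\end{enumerate}
\end{fact}

We write $A_k\to A$ for Painlev\'e--Kuratowski convergence of graphs. This convergence is metrizable and commutes with inversion.

\begin{fact}\label{f:conv}
A sequence of maximal monotone operators whose graphs meet a fixed bounded set has a subsequence with a maximal monotone limit. Suppose that $A_k\to A$, all being maximal monotone, and that $E$ is a compact subset of the interior of $\dom A$. Then eventually $E\subset\dom A_k$, and the part of $\gra A_k$ over $E$ lies in any given neighbourhood of the part of $\gra A$ over $E$.
\end{fact}

In particular $A_k\to A$ almost everywhere, and locally boundedly, in the interior of $\dom A$. The set $\cM(Y)$ of maximal monotone operators with range in a closed ball $Y$ is compact. If $\dom A=\RR^d$, then $A*\Phi_\eta$ and $A*\Phi_\eta+\eta\Id$ converge to $A$ as $\eta\to0$, by Fact~\ref{f:basic}(iii).

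Since $A^{-1}$ is single-valued almost everywhere on $\ran A$, we may define a measure $\gamma_A$ on $\gra A$ by
\[
\int h\,d\gamma_A:=\int_{\ran A}h(A^{-1}x^*,x^*)\,dx^*.
\]
Its first marginal is the \emph{Jacobian measure} $\mu_A(E)=|A(E)|$. For smooth $A$ the area formula gives $\mu_A=\det DA\,dx$. Over an open set where $\mu_A=j\,dx$, the measure $\gamma_A$ is the image of $j\,dx$ under $x\mapsto(x,Ax)$. Equation \eqref{e:J} is therefore equivalent to $\mu_A=cf/g(A)\,dx$ on $B$.

The next two propositions are essentially in \cite{AA}. We include short proofs.

\begin{proposition}\label{p:weak}
If $A_k\to A$, all being maximal monotone, then $\int h\,d\gamma_{A_k}\to\int h\,d\gamma_A$ for all $h\in C_c(\RR^{2d})$. If $\mu_A=j\,dx$ on an open subset of $\dom A$, then $j=\det\nabla A$ almost everywhere there.
\end{proposition}
\begin{proof}
Almost every $x^*$ is either outside $\overline{\ran A}$, or interior to $\ran A$ with $A^{-1}x^*$ a singleton. In the first case $A_k^{-1}x^*$ eventually avoids each compact set. In the second it converges to $A^{-1}x^*$. Dominated convergence gives the first claim. For the second, apply the first to $r^{-1}(A(x+r\,\cdot)-Ax)\to\nabla A(x)$, where $x$ is a point of differentiability and a Lebesgue point of $j$.
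\end{proof}

\begin{proposition}\label{p:curl}
Let $A$ be maximal monotone. On the interior of $\dom A$, the curl of $A$ belongs to $L^2_{\rm loc}$, and $DA$ is the sum of $\nabla A\,dx$ and a singular measure with symmetric positive semidefinite values. If $\nabla A$ is symmetric almost everywhere on a convex open subset of $\dom A$, then $A$ agrees there with a subdifferential.
\end{proposition}
\begin{proof}
The first claim is local, so we may assume $\ran A\subset B(0,r)$. Let $T=A*\Phi_\eta$. On any plane parallel to the $(i,j)$ coordinate plane, $(T_i,T_j)$ is a planar monotone map. Its Jacobian is at least $\frac14(\partial_iT_j-\partial_jT_i)^2$ and has integral at most $\pi r^2$. So the curls of the mollifications are bounded in $L^2_{\rm loc}$.

The symmetric part of $DA$ is a positive semidefinite distribution, hence a measure. The density of $DA$ is $\nabla A$, because $DT(x)\to\nabla A(x)$ at points of differentiability. Under the last hypothesis the curl vanishes, so $A=\nabla\phi$ almost everywhere with $\phi$ convex, and Fact~\ref{f:basic}(iii) applies.
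\end{proof}

We also need the Korn--Poincar\'e inequality in $L^1$.

\begin{fact}[\cite{Kohn,Temam}]\label{f:korn}
For $F\in W^{1,1}(B(z,r);\RR^3)$, where $B(z,r)\subset\RR^3$, there is an affine map $G$ with skew derivative such that $\int|F-G|\le Cr\int|\sym DF|$. Both integrals are over $B(z,r)$, and $C$ is absolute.
\end{fact}

\section{Monotone linear operators and their angles}\label{s:linear}

\begin{definition}[angle]
For $0\le\theta\le\pi/2$, let $\cK_\theta$ be the set of monotone matrices $M$ such that
\begin{equation}\label{e:sector}
\cos\theta\,\bigl(\ip{Mu}{v}-\ip{Mv}{u}\bigr)\le\sin\theta\,\bigl(\ip{Mu}{u}+\ip{Mv}{v}\bigr)\qquad\text{for all }u,v.
\end{equation}
The \emph{angle} of a monotone matrix is the least such $\theta$. The angle of a maximal monotone operator $A$ on an open set $B\subset\dom A$ is the essential supremum over $B$ of the angle of $\nabla A$.
\end{definition}

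This is the usual sector angle of the numerical range. By \cite{Asplund}, a matrix is $n$-cyclic monotone exactly when it lies in $\cK_{\pi/n}$. The sets $\cK_\theta$ are closed convex cones. They increase from the positive semidefinite symmetric matrices to all monotone matrices, and are invariant under congruence $M\mapsto S^\top MS$. A $2\times2$ monotone matrix $\Sigma+wJ$, with $\Sigma$ symmetric, lies in $\cK_\theta$ if and only if
\begin{equation}\label{e:2x2}
|w|\cos\theta\le\sqrt{\det\Sigma}\,\sin\theta .
\end{equation}
Indeed, the infimum of $\ip{\Sigma u}{u}+\ip{\Sigma v}{v}$ over $|\det(u,v)|=1$ is $2\sqrt{\det\Sigma}$. Both $R_\theta$ and $M_\theta$ have angle $\theta$.

By Proposition~\ref{p:curl}, $A$ has angle at most $\theta$ on $B$ exactly when $DA$ satisfies \eqref{e:sector} on $B$ in the sense of distributions. This condition is therefore closed in $\cM(Y)$, and it passes to mollifications away from $\partial B$.

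\begin{proposition}\label{p:normal}
Let $M$ be an invertible monotone $3\times3$ matrix of angle $\theta$. There are matrices $S$ with $\det(S^\top MS)=1$ and $S^\top MS$ arbitrarily close to $M_\theta$.
\end{proposition}
\begin{proof}
The skew part of $M$ annihilates some $k\ne0$. Then $Mk=M^\top k=(\sym M)k\ne0$, so we may normalize $\ip{Mk}{k}=1$. In a basis of $(Mk)^\perp$ followed by $k$, the bilinear form of $M$ is $(\Sigma+wJ)\times\Id$. We may choose the basis so that $\det\Sigma+w^2=1$ and $w\ge0$.

Planar congruences of determinant one fix $wJ$. If $\Sigma$ is invertible, one of them makes it a multiple of the identity, and we obtain $M_\theta$. Otherwise $w=1$, the angle is $\pi/2$ by \eqref{e:2x2}, and these congruences make $\Sigma$ arbitrarily small.
\end{proof}

The matrix $R_\theta$ lies on the boundary of $\cK_\theta$. For $\theta>0$, the distance to it within the cone can be measured by an affine combination of minors.

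\begin{definition}[defect]
Let $0<\theta\le\pi/2$. For a $2\times2$ matrix $N$, write $N^\top=a\Id+wJ+\Sigma_0$ with $\Sigma_0$ symmetric and traceless, and put
\[
\ell(N):=a\sin\theta-w\cos\theta,\qquad
Q_\theta(N):=\det(N-R_\theta^\top)+\Bigl(1+\frac{32}{\sin\theta}\Bigr)\ell(N).
\]
\end{definition}

\begin{proposition}\label{p:defect}
Let $Z\in\RR^2$ and $m\in\RR$, and suppose that $\begin{bmatrix}N^\top&0\\Z^\top&m\end{bmatrix}\in\cK_\theta$ with $\theta>0$. Then $Q=Q_\theta(N)$ satisfies
\[
0\le Q\le C(1+\tr N+\det N),\qquad
|N-R_\theta^\top|+|\det N-1|\le C(Q+\sqrt Q),\qquad |Z|^2\le8mQ,
\]
where $C$ depends only on a positive lower bound for $\theta$.
\end{proposition}
\begin{proof}
Let $\pm s$ be the eigenvalues of $\Sigma_0$, with $0\le s\le a$. Put $\kappa=2/\sin\theta$, $\rho=a\cos\theta+w\sin\theta$, and $b=|(a,w)-(\cos\theta,\sin\theta)|$. Then $|\rho-1|\le b$ and
\begin{equation}\label{e:det}
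\det(N-R_\theta^\top)=b^2-s^2=\det N-2\rho+1\ge-1-2b.
\end{equation}
By \eqref{e:2x2}, $\ell\ge(a-\sqrt{a^2-s^2})\sin\theta\ge0$, and so $s^2\le\kappa a\ell\le\kappa(1+b)\ell$.

If $b\le1$, then $Q\ge b^2+\ell$. If $b>1$ and $\ell\le b/(4\kappa)$, then $s^2\le b^2/2$ and $Q\ge b^2/2+\ell$. If $b>1$ and $\ell>b/(4\kappa)$, then \eqref{e:det} gives $Q\ge-3b+4b+\ell$. In all cases
\[
Q\ge\ell+\tfrac12\min(b,b^2).
\]
This bounds $b$ and $s$ by $C(Q+\sqrt Q)$, and then \eqref{e:det} bounds $|\det N-1|$. The upper bound for $Q$ follows from $2a=\tr N$ and $w^2\le\det N$.

Finally, take $u=(1,0,\xi_1)$ and $v=(0,1,\xi_2)$ in \eqref{e:sector}. This gives
\[
0\le2\ell+\xi_1(Z_1\sin\theta+Z_2\cos\theta)+\xi_2(Z_2\sin\theta-Z_1\cos\theta)+m|\xi|^2\sin\theta
\]
for all $\xi\in\RR^2$. Hence $|Z|^2\le8m\ell\sin\theta\le8mQ$.
\end{proof}

\section{Monotone operators on the product space $\RR^2\times\RR$}\label{s:product}

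Fix $\theta\in(0,\pi/2]$ and $\varepsilon\in(0,1)$. Define a pattern and a sequence of scales by
\begin{equation}\label{e:pattern}
\psi(x):=1+\varepsilon\cos\bigl(x_1+\tfrac12x_3^2\bigr),\qquad W_i:=2^{100^i},\qquad L_n:=100W_n .
\end{equation}
This section proves that an operator close to $M_\theta$ cannot have the Jacobian $\psi$ on a slab without a definite increase in its angle. The essential point is that $\delta$ below does not depend on $n$, although the relative thickness of the slab tends to zero.

\begin{proposition}[thin slabs]\label{p:wall}
There is $\delta\in(0,1/4)$, depending only on $\theta$ and $\varepsilon$, with the following property. Let $n\ge1/\delta$, $L=L_n$ and $\lambda\in[1/2,2]$. Then no maximal monotone operator $A$ on $\RR^3$ with bounded range satisfies all of the following on $B(0,3L)$:
\begin{enumerate}
\item $|x^*-M_\theta x|\le\delta L$ whenever $x^*\in Ax$;
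\item $A$ has angle at most $\theta+\delta$;
\item $\mu_A=j\,dx$ with $j\le4$, and $|j-\lambda\psi|\le\delta$ where $|x_3|\le2\sqrt L$.
\end{enumerate}
\end{proposition}

The idea is as follows. The defect is nonnegative and is built from minors, so it is small on average over every horizontal plane. Where it is small, the operator nearly splits along a family of lines, and the Jacobian cannot oscillate from one line to the next. The slope of these lines is unknown, and lines that cross the level sets of $\psi$ quickly only see its mean. For each slope, however, there is one height at which the lines are tangent to the level sets. We follow that height down through the scales $W_i$ while keeping the defect small.

Until the end of the section, $A$ satisfies (i)--(iii) for some $\delta<1/4$, $n$ and $\lambda$. We put $\theta':=\min(\theta+\delta,\pi/2)$. Constants $C$ depend only on $\theta$.

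\subsection{The partial inverse}

We exchange the first two coordinates of $x$ and $x^*$, as in Spingarn's partial inverse \cite{Spingarn}. Thus we write $x=(X,t)$ and $x^*=(y,P)$, and regard $F=(X,P)$ as a function of $z=(y,t)\in\RR^2\times\RR$. For such a map put
\[
N:=D_yX,\qquad Z:=\partial_tX+\nabla_yP,\qquad m:=\partial_tP .
\]

\begin{proposition}\label{p:partial}
There is a smooth monotone map $F=(X,P)$ on $\RR^3$ such that, on $B(0,L)$,
\begin{equation}\label{e:H1}
\begin{bmatrix}N^\top&0\\Z^\top&m\end{bmatrix}\in\cK_{\theta'},\qquad |X-R_{\theta'}^\top y|+|P-t|\le5\delta L.
\end{equation}
For $|z|\le L-2$ it satisfies
\begin{equation}\label{e:H3}
\int_{B(z,1)}m\le1+4\int_{B(z,2)}\det N.
\end{equation}
If also $|z_3|\le\sqrt L$, then every $1$-Lipschitz function $\zeta$ vanishing outside $B(z,1)$ satisfies
\begin{equation}\label{e:H4}
\Bigl|\int\zeta\,\bigl(m-\lambda\psi(X,t)\det N\bigr)\Bigr|\le\delta+\delta\int_{B(z,1)}\det N.
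\end{equation}
\end{proposition}
\begin{proof}
Let $T=A*\Phi_\eta+\eta\Id$ with $\eta$ small. On $\overline{B(0,2L)}$ we have $DT\in\cK_{\theta'}$ and $|Tx-M_\theta x|\le2\delta L$. Since $T$ is smooth and strongly monotone, $\Pi(x):=(T_1x,T_2x,x_3)$ is a diffeomorphism of $\RR^3$. For $|z|<L$, the map $x\mapsto x+M_\theta^{-1}(z-\Pi x)$ sends $\overline{B(0,2L)}$ into its interior. By Brouwer's theorem, $\Pi^{-1}z\in B(0,2L)$.

Define $F$ by $\Pi^{-1}(y,t)=(X,t)$ and $T(X,t)=(y,P)$. It is monotone because $T$ is. With $S=D(\Pi^{-1})$,
\[
S^\top(DT)S=\begin{bmatrix}N^\top&0\\\partial_tX^\top&1\end{bmatrix}\begin{bmatrix}\Id&0\\\nabla_yP^\top&m\end{bmatrix}=\begin{bmatrix}N^\top&0\\Z^\top&m\end{bmatrix}.
\]
Together with the bound on $T-M_\theta$, this gives \eqref{e:H1}.

Under $z=\Pi x$ we have $\det N\,dz=dx$ and $m\,dz=\det DT\,dx$. Let $\chi\ge0$ be continuous, equal to $1$ on $B(0,2L)$, and compactly supported in $B(0,3L)$. Let $\zeta$ be $1$-Lipschitz and zero outside $B(0,L)$, and put $\hat\zeta(x)=\chi(x)\zeta(A_1x,A_2x,x_3)$. As $\eta\to0$, Proposition~\ref{p:weak} and dominated convergence give
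\[
\int\zeta m\to\int\hat\zeta j,\qquad\int\zeta\det N\to\int\hat\zeta,\qquad\int\zeta\,\psi(X,t)\det N\to\int\hat\zeta\psi .
\]
The convergence is uniform in $\zeta$, because these functions form a compact set in the supremum norm and the masses on $B(0,L)$ are bounded. So (iii) gives \eqref{e:H3} and \eqref{e:H4} for small $\eta$.
\end{proof}

We fix this $F$ and write $Q=Q_{\theta'}(N)$. By Proposition~\ref{p:defect}, $|N|+\det N\le C(1+Q)$. A \emph{shear} is a map
\[
G(y,t)=(X_0-tu,\ P_0+\ip{u}{y}),\qquad u\in\RR^2 .
\]
Its derivative is skew. The map $F-G$ is therefore monotone, and it has the same $N$, $Z$ and $m$ as $F$.

Let $\tau(y):=(1-|y_1|)_+(1-|y_2|)_+$. For $r\ge1$ and $z=(y_0,t_0)$ with $B(z,5r)\subset B(0,L)$, define
\begin{gather*}
K(z,r):=\frac1{r^3}\int_{B(z,5r)}(1+Q),\qquad v(z,r):=\partial_{y_1}(P*\Phi_r)(z),\\
q(z,r):=\frac1{r^2}\int_{\RR^2}\tau\Bigl(\frac{y-y_0}r\Bigr)Q(y,t_0)\,dy .
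\end{gather*}
Here $K$ bounds $F$ modulo shears, $v$ measures the shear, and $q$ is the mean defect on one plane.

\begin{proposition}\label{p:shear}
There is a shear $G$ with $|F-G|\le CrK(z,r)$ on $B(z,r)$. Its vector $u$ satisfies
\begin{equation}\label{e:v}
|v(z',r')-u_1|\le CK(z,r)\qquad\text{if }B(z',r')\subset B(z,r)\text{ and }r'\ge r/10 .
\end{equation}
\end{proposition}
\begin{proof}
Write $K=K(z,r)$. Covering $B(z,2r)$ by unit balls and using \eqref{e:H3}, we get $\int_{B(z,2r)}(|N|+m)\le Cr^3K$. Monotonicity gives $|\sym DF|\le\dv F=\tr N+m$. By Fact~\ref{f:korn}, $\int_{B(z,2r)}|F-G'|\le Cr^4K$ for an affine $G'$ with skew derivative.

The map $H=F-G'$ is monotone. Hence $|H(z'')|\ge\frac12|H(z')|$ whenever $z''-z'$ makes an angle at most $\pi/3$ with $H(z')$. Integrating over the part of this cone within distance $r$ of $z'$ gives $|H(z')|\le CrK$ for $z'\in B(z,r)$.

Now $G'$ is a shear plus a map $(\omega J(y-y_0),0)$. Convolving with $\nabla\Phi_r$ shows that $|(N*\Phi_r)(z)-\omega J|\le CK$. So $|\omega|\le CK$, and the last map may be dropped. Convolving with $\nabla\Phi_{r'}$ gives \eqref{e:v}.
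\end{proof}

Suppose that $|X(\cdot,t)-X_0|\le\Lambda r$ on a horizontal disc of radius $r$ in $B(0,L)$, with $\Lambda\ge1$. On this disc $\int\tr N\le2\pi\Lambda r^2$ by the divergence theorem, and $\int\det N\le\pi\Lambda^2r^2$ by the area formula. Therefore
\begin{equation}\label{e:disc}
\int_{\text{disc}}(1+Q)\,dy\le C\Lambda^2r^2 .
\end{equation}

\begin{proposition}\label{p:planes}
Let $z=(y_0,t_0)$ and $K(z,10W)\le\Lambda$. Then
\begin{align}
\int_{|y-y_0|\le7W}\bigl(1+Q(y,t)\bigr)\,dy&\le C\Lambda^2W^2&&\text{if }|t-t_0|\le7W,\label{e:P1}\\
|q((y_0,t),W)-q(z,W)|&\le C\Lambda^{5/2}\bigl(|t-t_0|/W\bigr)^{1/2}&&\text{if }|t-t_0|\le W/(C\Lambda).\label{e:P2}
\end{align}
\end{proposition}
\begin{proof}
Subtract a shear, translate and dilate. We may then assume that $z=0$, $W=1$, and $|F|\le\Lambda_1:=C\Lambda$ on $B(0,10)$. Now \eqref{e:P1} follows from \eqref{e:disc}.

Let $H$ be one of the five matrices $2\Id$ and $2\Id+e_ie_j^\top$. The function $Q$ is a linear combination, with bounded coefficients, of $1$ and the five determinants $\det(N+H)$. So it suffices to treat each determinant. The map $Y_t(y)=X(y,t)+Hy$ is injective on $\{|y|<7\}$, and
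\[
\int\tau\det(N+H)\,dy=\int\tau\circ Y_t^{-1},
\]
where the last integrand is zero off the image. Let $\varrho^2=2\Lambda_1|t|\le1$ and $\{t',t''\}=\{0,t\}$. The monotonicity of $F$ gives
\[
\ip{Y_{t''}(y'')-Y_{t'}(y')}{y''-y'}\ge|y''-y'|^2-\varrho^2 .
\]
By Brouwer's theorem, for each $y'$ in the support of $\tau$ there is $y''$ with $|y''-y'|\le\varrho$ and $Y_{t''}(y'')=Y_{t'}(y')$. Thus $\tau\circ Y_t^{-1}$ and $\tau\circ Y_0^{-1}$ differ by at most $C\varrho$. Both vanish outside a disc of radius $C\Lambda$, which proves \eqref{e:P2}.
\end{proof}

\subsection{Descent through the scales}

For a shear, the phase $X_1+t^2/2$ is stationary in $t$ at the height $t=u_1$. This explains the last condition below.

\begin{definition}[good point]
A point $z=(y_0,t_0)$ is \emph{good at level $i$} if
\[
B(z,60W_i)\subset B(0,L),\qquad K(z,10W_i)\le\log W_i,\qquad|v(z,W_i)-t_0|\le(\log W_i)^5 .
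\]
\end{definition}

\begin{proposition}\label{p:step}
There is $i_0$, depending only on $\theta$, with the following property. Let $z$ be good at level $i\ge i_0$ with $q(z,W_i)\le1$, and put $\bar q=q(z,W_i)+W_i^{-2/5}$. Then some point $z'$ is good at level $i-1$ and satisfies
\[
|z_3'-z_3|\le(\log W_i)^5,\qquad q(z',W_{i-1})\le\Bigl(1+\frac C{\log W_i}\Bigr)\bar q,\qquad\int_{B(z',50W_{i-1})}Q\le W_{i-1}^4\,\bar q .
\]
\end{proposition}
\begin{proof}
Write $z=(y_0,t_0)$, $W=W_i$, $W'=W_{i-1}=W^{1/100}$ and $\Lambda=\log W$. We move to the height $t_1:=v(z,W)$, so that $|t_1-t_0|\le\Lambda^5\le W'$ for large $i$. By \eqref{e:P2}, again for large $i$,
\begin{equation}\label{e:near}
q((y_0,t),W)\le\bar q\qquad\text{if }|t-t_1|\le50W'.
\end{equation}

For $\nu\in\mathbb Z^2$ put $y_\nu=y_0+W'\nu$, $z_\nu=(y_\nu,t_1)$ and $p_\nu=(W'/W)^2\tau(W'\nu/W)$. We keep only those $\nu$ with $p_\nu>0$. Since $W/W'$ is an integer, bilinear interpolation on this grid reproduces $\tau((\cdot-y_0)/W)$ exactly. Hence $\sum p_\nu=1$ and
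\begin{equation}\label{e:M1}
\sum_\nu p_\nu\,q(z_\nu,W')=q((y_0,t_1),W)\le\bar q .
\end{equation}

Let $W'\le r\le W$. At most $C(r/W')^2$ grid points lie within $5r$ of a given $y$, and $\tau$ is Lipschitz. So every function $h\ge0$ satisfies
\begin{equation}\label{e:count}
\sum_\nu\frac{p_\nu}{r^3}\int_{B(z_\nu,5r)}h\le\frac C{W^2}\sup_{|t-t_1|\le5r}\int_{|y-y_0|\le7W}\Bigl(\tau\Bigl(\frac{y-y_0}W\Bigr)+\frac rW\Bigr)h(y,t)\,dy .
\end{equation}
Take $h=Q$ and $r=10W'$. By \eqref{e:near} and \eqref{e:P1},
\begin{equation}\label{e:M2}
\sum_\nu\frac{p_\nu}{W'^3}\int_{B(z_\nu,50W')}Q\le C\Bigl(\bar q+\frac{\Lambda^2W'}W\Bigr)\le C\bar q,
\qquad\text{and so}\qquad\sum_\nu p_\nu K(z_\nu,10W')\le C .
\end{equation}
Taking $h=1+Q$ instead gives $\sum p_\nu K(z_\nu,r)\le C\Lambda^2$ for all $W'\le r\le W$. By \eqref{e:v}, we have $|v(z_\nu,W)-t_1|\le C\Lambda$ and $|v(z_\nu,r/2)-v(z_\nu,r)|\le CK(z_\nu,r)$. There are at most $C\Lambda$ dyadic radii between $W'$ and $W$, so
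\begin{equation}\label{e:M3}
\sum_\nu p_\nu\,|v(z_\nu,W')-t_1|\le C\Lambda^3 .
\end{equation}

Discard those $\nu$ for which $z_\nu$ is not good at level $i-1$, or for which $\int_{B(z_\nu,50W')}Q>W'^4\bar q$. The inclusion $B(z_\nu,60W')\subset B(0,L)$ always holds, and $\log W'=\Lambda/100$. By Markov's inequality, \eqref{e:M2} and \eqref{e:M3}, the discarded weight is at most $C/\Lambda$. Since $Q\ge0$, \eqref{e:M1} yields a remaining $\nu$ with $q(z_\nu,W')\le\bar q/(1-C/\Lambda)$. Take $z'=z_\nu$.
\end{proof}

\begin{proposition}\label{p:match}
There is $i_1$, depending only on $\theta$, such that the following holds whenever $i_1\le i<n$ and $W_i^5\delta\le1$. There is a point $z^*=(y^*,t^*)$ with $B(z^*,10)\subset B(0,L)$ and
\[
|t^*|\le\sqrt L,\qquad v(z^*,1)=t^*,\qquad\int_{B(z^*,10)}Q\le C/W_i .
\]
\end{proposition}
\begin{proof}
By \eqref{e:H1} and \eqref{e:disc}, $K(0,10W_n)\le C$ and $|v(0,W_n)|\le C$. So the origin is good at level $n$. Put $\xi(y)=X(y,0)-R_{\theta'}^\top y$. On the plane $t=0$, the defect $Q$ is a linear function of $D\xi$ plus
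\[
\det D\xi=\dv\bigl(\xi_1\partial_2\xi_2,\,-\xi_1\partial_1\xi_2\bigr).
\]
Integrate by parts against $\tau(\cdot/W_n)$. Using $|\xi|\le5\delta L$ and \eqref{e:disc}, we get $q(0,W_n)\le C\delta$.

Apply Proposition~\ref{p:step} repeatedly. The product of the factors $1+C/\log W_k$ over all $k$ converges. So the point obtained at a level $k\ge i$ has $q\le C(\delta+W_{k+1}^{-2/5})$, which is at most $1$, and the process continues. It reaches a good point $z=(y_0,t_0)$ at level $i$. With $W=W_i$, this point satisfies
\[
|t_0|\le C(\log L)^5,\qquad\int_{B(z,50W)}Q\le CW^4(\delta+W^{-40})\le C/W .
\]

It follows that $K(z,10W)\le C$, and that $K(z',r)\le C$ for all $z'\in B(z,W)$ and $1\le r\le W$. Summing \eqref{e:v} over dyadic radii gives $|v(z',1)-v(z,W)|\le C\log W$ for these $z'$. Since $z$ is good, the continuous function $t\mapsto v((y_0,t),1)-t$ is positive at $t_0-W/2$ and negative at $t_0+W/2$. Let $t^*$ be a zero between them and let $y^*=y_0$. Then $|t^*|\le C(\log L)^5+W_{n-1}\le\sqrt L$.
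\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:wall}]
Suppose that there are counterexamples with $\delta_k\to0$, $n_k\to\infty$ and $\lambda_k\to\lambda$. Choose $i_k\to\infty$ so slowly that $i_k<n_k$ and $W_{i_k}^5\delta_k\le1$. Let $F_k$ and $z_k^*=(y_k^*,t_k^*)$ be given by Propositions~\ref{p:partial} and~\ref{p:match}. By Proposition~\ref{p:shear} there are shears $G_k$, with vectors $u_k$, such that $|u_{k,1}-t_k^*|\le C$ and the monotone maps
\[
(\tilde X_k,\tilde P_k):=(F_k-G_k)(z_k^*+\cdot)
\]
are uniformly bounded on $B(0,2)$. In these translated coordinates, the phase of $\psi$ is
\[
\tilde X_{k,1}(y,t)+(t_k^*-u_{k,1})\,t+\tfrac12t^2+b_k
\]
for a constant $b_k$. Pass to a subsequence along which $t_k^*-u_{k,1}$ converges, $b_k$ converges modulo $2\pi$, and $(\tilde X_k,\tilde P_k)\to(\tilde X,\tilde P)$ almost everywhere on $B(0,2)$. The last convergence is available by Fact~\ref{f:conv}.

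On $B(0,1)$ we have $Q_k\to0$ in $L^1$, and $m_k$ is bounded in $L^1$ by \eqref{e:H3}. Proposition~\ref{p:defect} then gives $N_k\to R_\theta^\top$, $\det N_k\to1$ and $Z_k\to0$ in $L^1$. Hence $D_y\tilde X=R_\theta^\top$ and $\nabla_y\tilde P=-\partial_t\tilde X$ as distributions, and so
\begin{equation}\label{e:harm}
\Delta_y\tilde P=-\partial_t\tr R_\theta^\top=0\qquad\text{on }B(0,1).
\end{equation}
Also, $\tilde X_1-\ip{R_\theta e_1}{y}$ depends only on $t$. Passing to the limit in \eqref{e:H4} therefore gives
\[
\partial_t\tilde P=\lambda+\lambda\varepsilon\cos\bigl(\ip{R_\theta e_1}{y}+b(t)\bigr)
\]
for a bounded measurable function $b$. Then $\Delta_y\partial_t\tilde P=-\lambda\varepsilon\cos(\ip{R_\theta e_1}{y}+b(t))$, which is not zero. This contradicts \eqref{e:harm}.
\end{proof}

\section{Monotone classes of operators with prescribed Jacobian}\label{s:classes}

We first reduce rigidity to countably many compact families. Let $B\subset U$ be an open ball and $Y\subset V$ a closed ball, both with rational centre and radius. Let $k\ge1$ be an integer, and let $\theta\in[0,\pi/2]$ be a rational multiple of $\pi$. For a finite measure $\sigma$ on $U$, let $\cS(\sigma)=\cS_{B,Y,k,\theta}(\sigma)$ consist of those $A\in\cM(Y)$ that have angle at most $\theta$ on $B$ and satisfy, for some $c\in[1/k,k]$,
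\begin{equation}\label{e:S}
\int\zeta(x)g(x^*)\,d\gamma_A=c\int\zeta\,d\sigma\qquad\text{for all }\zeta\in C_c(B).
\end{equation}
For $\sigma=f\,dx$ this is \eqref{e:J}, and we write $\cS(f)$. By Proposition~\ref{p:weak}, $\cS$ has closed graph: if $\sigma_n\to\sigma$ weakly, $A_n\in\cS(\sigma_n)$ and $A_n\to A$, then $A\in\cS(\sigma)$.

\begin{proposition}\label{p:Gdelta}
A function $f\in L^1_+(U)$ is rigid if and only if, for all parameters, every $A\in\cS(f)$ has zero curl on $B$. The rigid functions form a $G_\delta$ subset of $L_+^1(U)$.
\end{proposition}
\begin{proof}
Necessity is clear. Conversely, let $A$ solve \eqref{e:J} on some ball, and let $x$ be a point of that ball where $Ax$ is a singleton. By upper semicontinuity and Fact~\ref{f:basic}(iv), $A$ agrees on a small rational ball $B\ni x$ with a member of some $\cS_{B,Y,k,\pi/2}(f)$. So $\nabla A$ is symmetric almost everywhere, and Proposition~\ref{p:curl} applies.

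Fix a metric on $\cM(Y)$. The operators with zero curl on $B$ form a closed subset. Consider the set of $f$ for which every member of $\cS_{B,Y,k,\pi/2}(f)$ is at distance less than $1/k$ from that subset. It is open, by compactness and the closed graph. The intersection of these open sets over $B$, $Y$ and $k$ is the set of rigid functions.
\end{proof}

The following is a case of Fort's theorem on generic continuity \cite{Fort}.

\begin{proposition}\label{p:fort}
Let $\cX\subset L_+^1(U)$ be closed. There is a dense $G_\delta$ set of $f\in\cX$, called \emph{stable}, with the following property. For all parameters, every $A\in\cS(f)$ and every neighbourhood $\mathcal N$ of $A$, the set $\cS(f')$ meets $\mathcal N$ for all $f'\in\cX$ sufficiently close to $f$.
\end{proposition}
\begin{proof}
Choose countably many closed subsets of $\cM(Y)$ that include a neighbourhood base at each point. For each such $\mathcal N$, the set $\{f\in\cX:\cS(f)\cap\mathcal N\ne\emptyset\}$ is closed, so its boundary in $\cX$ is nowhere dense. Remove all these boundaries, for all parameters.
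\end{proof}

\subsection{Operators on $\RR^2$}

The proofs below alter $f$ near a two-dimensional plane, on a set of small measure. This is impossible in $\RR^2$, and there the conclusion is false.

\begin{example}\label{x:plane}
Let $d=2$, $V=\RR^2$ and $g=1$. No positive continuous $f$ is rigid.
\end{example}
\begin{proof}
Choose a disc $B\subset U$ and $a>0$ with $f>a^2$ on $B$. By \cite{Brenier}, some convex function $\phi$ has a gradient that carries $(f-a^2)\,dx$ on $B$ to Lebesgue measure on a closed disc. Replacing $\phi$ by the supremum of its tangent planes at points of $B$, we may assume that $\ran\partial\phi$ lies in that disc. Then $\mu_{\partial\phi}=(f-a^2)\,dx$ on $B$.

Symmetric $2\times2$ matrices satisfy $\det(\Sigma+aJ)=\det\Sigma+a^2$. By mollification and Proposition~\ref{p:weak}, the operator $\partial\phi+aJ$ has Jacobian $f$ on $B$. Its curl is not zero.
\end{proof}

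\subsection{Operators on $\RR^3$}

\begin{proposition}\label{p:bounded}
Let $d=3$, let $f_0$ be positive and continuous on $\overline U$, and let $0<\varepsilon\le1/10$. Every stable element of $\cX:=\{f\in L^1(U):|f/f_0-1|\le\varepsilon\}$ is rigid.
\end{proposition}
\begin{proof}
Suppose that $f$ is stable and not rigid. Then some $A\in\cS_{B,Y,k,\pi/2}(f)$, with constant $c$, has angle $\theta>0$ on $B$. Take $\delta$ from Proposition~\ref{p:wall}. Fix a rational multiple $\theta_1$ of $\pi$ with $\theta\le\theta_1\le\min(\theta+\delta,\pi/2)$, and write $\cS=\cS_{B,Y,k,\theta_1}$. Thus $A\in\cS(f)$.

By Proposition~\ref{p:weak}, at almost every $x_0\in B$ the matrix $M=\nabla A(x_0)$ has determinant $cf(x_0)/g(Ax_0)>0$, and $|f(x_0)/f_0(x_0)-1|\le\varepsilon$. Choose such a point where the angle of $M$ is within $\delta/8$ of $\theta$. By Proposition~\ref{p:normal} there is $S$ with
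\[
(\det S)^2\det M=1,\qquad\|S^\top MS-M_\theta\|<\delta/4 .
\]
Put $\lambda=f_0(x_0)/f(x_0)\in[1/2,2]$. For small $r>0$, the points $x=x_0+rS\xi$ with $|\xi|\le3$ lie in $B$, and all $x^*\in Ax$ satisfy
\begin{equation}\label{e:open}
\bigl|r^{-1}S^\top(x^*-Ax_0)-M_\theta\xi\bigr|<\delta,\qquad
\Bigl|(\det S)^2\frac{cf_0(x)}{g(x^*)}-\lambda\Bigr|<\frac\delta2 .
\end{equation}
Fix this $r$. With $\psi$ and $L_n$ as in \eqref{e:pattern}, define
\[
f_n(x):=\begin{cases}f_0(x)\,\psi(L_n\xi),&x=x_0+rS\xi,\ |\xi|<3,\ |\xi_3|\le2L_n^{-1/2},\\ f(x),&\text{otherwise.}\end{cases}
\]
Then $f_n\in\cX$ and $f_n\to f$ in $L^1$. By stability there are $A_n\in\cS(f_n)$, for large $n$, with $A_n\to A$. Their constants $c_n$ tend to $c$, by \eqref{e:S}. By Fact~\ref{f:conv}, the inequalities \eqref{e:open} remain true for large $n$ with $x^*\in A_nx$ and $c_n$ in place of $c$.

Consider the maximal monotone operator
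\[
\tilde A_nx:=L_nr^{-1}S^\top\bigl(A_n(x_0+rSx/L_n)-Ax_0\bigr).
\]
On $B(0,3L_n)$ it satisfies condition (i) of Proposition~\ref{p:wall}, by the first inequality in \eqref{e:open}. It satisfies (ii) because angles are invariant under congruence. Its Jacobian is $(\det S)^2c_nf_n/g(A_n)$, evaluated at the corresponding point, so the second inequality in \eqref{e:open} gives (iii). For large $n$ this contradicts Proposition~\ref{p:wall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:C}]
By Proposition~\ref{p:Gdelta}, the set of rigid functions is $\bigcap_i\mathcal O_i$ with each $\mathcal O_i$ open in $L^1_+(U)$. The positive continuous members of $\mathcal O_i$ form an open set for the supremum norm. We show that this set is dense.

Given $f_0$ and $\varepsilon$, Proposition~\ref{p:bounded} shows that $\mathcal O_i$ meets $\cX$. The continuous members of $\cX$ are $L^1$-dense in $\cX$, as one sees by extending $f/f_0$ by $1$ and mollifying. So $\mathcal O_i$ contains a continuous $f$ with $|f-f_0|\le\varepsilon f_0$. Baire's theorem completes the proof.
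\end{proof}

Continuity cannot be replaced by H\"older continuity.

\begin{example}\label{x:holder}
Let $d\ge2$. If $f$ is positive and H\"older continuous near some $x_0\in U$, and $g$ is H\"older continuous near some $x_0^*\in V$, then $f$ is not rigid.
\end{example}
\begin{proof}
By \cite{DM}, a positive H\"older continuous function on a closed ball is, up to a constant factor, the Jacobian of a $C^1$ diffeomorphism. After composing with affine maps, we get such diffeomorphisms $\Psi_f$ and $\Psi_g$ that send $x_0$ and $x_0^*$ to $0$ and have derivative $\Id$ there. The map $\Psi_g^{-1}\circ(R_{\pi/4}\times\Id)\circ\Psi_f$ is $C^1$ and has derivative $R_{\pi/4}\times\Id$ at $x_0$. On a small ball it is therefore monotone and not a gradient, and any maximal monotone extension solves \eqref{e:J} there.
\end{proof}

\subsection{Operators on $\RR^d$}

When $f$ may be unbounded, the pattern $\psi$ can be replaced by point masses.

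\begin{proof}[Proof of Theorem~\ref{t:L}]
The functions that are positive almost everywhere form a dense $G_\delta$ subset of $L_+^1(U)$, since each condition $|\{f=0\}|<1/i$ is open and dense. By Propositions~\ref{p:Gdelta} and~\ref{p:fort}, it suffices to prove the following. If such an $f$ is stable in $\cX=L^1_+(U)$, then every $A\in\cS(f)$ has zero curl on $B$.

For $A\in\cM(Y)$ put $I_A(a,b):=\int_0^1\ip{A(a+s(b-a))}{b-a}\,ds$. The integrand is bounded and monotone in $s$, hence single-valued off a countable set. By Fact~\ref{f:conv}, $I_A(a,b)$ is continuous in $A$.

Fix a closed triangle $\Delta\subset B$ and a closed neighbourhood $\mathcal N$ of $A$. Since $d\ge3$, the triangle has convex open neighbourhoods $\Omega\subset B$ with $\int_\Omega f$ arbitrarily small. By stability, we can choose $\Omega$ so that $\cS(f')$ meets $\mathcal N$ for every $f'\ge0$ that equals $f$ off $\Omega$ and has the same integral as $f$. By compactness and the closed graph, the same holds for weak limits of such $f'$. Choose measures $\sigma_n\to f\,dx$ of this kind that are finitely supported in $\Omega$, and choose $A_n\in\cS(\sigma_n)\cap\mathcal N$. Along a subsequence, $A_n\to A'\in\cS(f)\cap\mathcal N$.

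At almost every $x\in\Omega$ the matrix $\nabla A'(x)$ is invertible, by Proposition~\ref{p:weak}. Let $x^*=A'x$. The convex set $A'^{-1}x^*$ is then $\{x\}$, so $x^*$ is interior to $\ran A'$ by Fact~\ref{f:basic}(i). By Fact~\ref{f:conv}, there is an open ball $O\ni x^*$ with $O\subset\ran A_n$ and $A_n^{-1}(O)\subset\Omega$ for large $n$.

By \eqref{e:S}, $A_n^{-1}$ takes only finitely many values on $O$ outside a null set. Its pointwise derivative therefore vanishes almost everywhere, and it has zero curl on $O$ by Proposition~\ref{p:curl}. (This is a form of the Saks--Yu theorem \cite{SaksYu}.) In the limit, $A'^{-1}$ is a subdifferential on $O$, so $A'$ is cyclically monotone near $x$. As this holds for almost every $x\in\Omega$, Proposition~\ref{p:curl} shows that $A'$ is a subdifferential on $\Omega$.

Thus the sum of $I_{A'}$ around $\Delta$ is zero. Shrinking $\mathcal N$, we get the same for $I_A$, and this holds for every triangle in $B$. Fix $a\in B$ and put $\phi=I_A(a,\cdot)$. For $x,x'\in B$ and $x^*\in Ax$,
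\[
\phi(x')-\phi(x)=I_A(x,x')\ge\ip{x^*}{x'-x}.
\]
So $A$ is cyclically monotone on $B$, and its curl vanishes there.
\end{proof}

\subsection{Monotone transport plans}

\begin{proof}[Proof of Corollary~\ref{c:OT}]
(i) Let $\gamma$ be a coupling with monotone support, and let $A$ be a maximal monotone extension of that support. Almost all of $U$ lies in $\dom A$, so all of it does, by Fact~\ref{f:basic}(i). Moreover, $\gamma$ is the image of $\alpha$ under $x\mapsto(x,Ax)$.

For almost every $x\in U$, the value $Ax$ is a point of $V$, so $A(B)\subset V$ for some ball $B\subset U$ around $x$. Since $A^{-1}$ is single-valued $\beta$-almost everywhere, $\beta(A(E))=\alpha(E)$ for Borel sets $E\subset B$. This is \eqref{e:J}. By rigidity, $\nabla A$ is symmetric almost everywhere in $U$. As $U$ is convex, $A$ is a subdifferential on $U$. By \cite{McCann}, there is exactly one gradient of a convex function carrying $\alpha$ to $\beta$, up to $\alpha$-null sets, and it is the Brenier map.

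(ii) Exchanging the partners in two pairs $(x_1,x_1^*)$ and $(x_2,x_2^*)$ changes the total squared distance by $2\ip{x_1-x_2}{x_1^*-x_2^*}$. So each matching is a monotone set. The empirical measures of the pairs are tight, and each weak cluster point is a coupling of $\alpha$ and $\beta$ with monotone support. Now apply (i).
\end{proof}

\section{Summary}

Whether the classes of monotone operator remain distinct under a prescribed Jacobian depends on both the dimension and the regularity. Table~\ref{table} records what has been shown for $V=\RR^d$ and $g=1$.

\begin{table}[!h]
\centering
\caption{Monotone operators with Jacobian $f>0$ on a ball that are not subdifferentials there.}\label{table}
\begin{tabular}{l l | c l}
Dimension & Jacobian $f$ & & \\
\hline
$d\ge2$ & constant & $\exists$ & rotations \cite{Edwards}\\
$d\ge2$ & any H\"older continuous & $\exists$ & Example~\ref{x:holder}\\
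$d=2$ & any continuous & $\exists$ & Example~\ref{x:plane}\\
$d=3$ & generic continuous & $\emptyset$ & Theorem~\ref{t:C}\\
$d\ge3$ & generic integrable & $\emptyset$ & Theorem~\ref{t:L}\\
$d\ge4$ & generic continuous & ? & not decided here\\
\hline
\end{tabular}

\smallskip
$\exists$: such an operator exists on some ball.\qquad $\emptyset$: none exists on any ball.
\end{table}

The restriction to $d=3$ in Theorem~\ref{t:C} enters through \eqref{e:H3}. In $\RR^3$ one direction is transverse to the plane of rotation, and the Jacobian bounds the derivative $m$ in that direction. For $d\ge4$ it bounds only the determinant of the transverse block. The rigid functions are obtained by Baire category, and no explicit one is given.

\end{document}
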